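# Erdős–Rényi and Strassen laws for the increments of the regression quantile process; with an application to quantile crossing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the increments of the regression quantile process in a smooth linear quantile model. The observations are iid, there is a fixed number $p$ of bounded covariates whose law charges no hyperplane, and the levels lie in a compact subinterval of $(0,1)$. For bandwidths of order $\log n/n$ we prove a functional Erdős–Rényi law. It shows that the largest distance between two levels whose fitted quantiles cross is $(C+o_P(1))\log n/n$, with an explicit constant $C$. For larger bandwidths we prove a uniform-in-bandwidth Strassen law in probability. This law holds almost surely for bandwidths above $n^{-1/2}$. When $p\ge1$ it fails almost surely at the bandwidths $n^{-\alpha}$, $1/2<\alpha<1$, and we determine the larger cluster set which then appears. For crossing, the almost sure upper limit is $3C/2$ with one covariate and $2C$ with two or more.

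## Contents

1. Introduction
2. The Residual Process
3. Some Applications
4. Proofs
5. Appendix

# 1. Introduction

## *1.1. Motivations*

The increments of the one-sample quantile process are well understood. Deheuvels and Mason (6) obtained a Strassen law for bandwidths $h\gg\log n/n$, and a functional law of Erdős–Rényi (8) type for $h\asymp\log n/n$. Scalar versions of the latter are due to Mason (13) and to Deheuvels and Devroye (5). Building on Varron (17), Viallon (18) made the almost sure Strassen law uniform in $h$, under an extra bandwidth hypothesis which was suspected there to be unnecessary. One form of that hypothesis keeps $h$ above $n^{-1/2}$. Deheuvels and Ouadah (7) proved uniform laws in probability.

Much less is known for the regression quantiles of Koenker and Bassett (12), although their increments matter in two ways. Their size gives the usual estimator of the sparsity function (Hendricks and Koenker (11)). Their sign may be wrong, so that a fitted quantile lies below one of lower level. This *quantile crossing*, noted by Bassett and Koenker (1), has prompted many corrections (see, e.g., He (10) and Chernozhukov, Fernández-Val and Galichon (3)).

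The closest earlier results are the following. Neocleous and Portnoy (14) showed that crossing disappears on grids of levels with mesh larger than about $n^{-1/2}$. Portnoy (15) gave a Gaussian approximation, with error $n^{-1/2}(\log n)^{5/2}$, of the process interpolated on a grid of mesh $n^{-b}$, $b<1$. Crossing takes place at the finer scale $\log n/n$, where the extreme increments are not Gaussian.

We determine the limit sets of the increments down to that scale, and deduce the exact mesh at which crossing stops. We also show that, in the presence of covariates, $n^{-1/2}$ is a true threshold for the almost sure law.

## *1.2. Notation and main Results*

Let $(X_i,Y_i)$, $i\ge1$, be iid copies of $(X,Y)$, where $X\in\mathbb R^d$ has first coordinate $1$ and $d=p+1$ is fixed. Let $\mu$ be the law of $X$, and set $m:=\mathbb EX$ and $\Sigma:=\mathbb EXX^\top$. Fix $T=[t_1,t_2]$ with $0<t_1<t_2<1$. We will use the following assumptions.

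(F.1) The support $\mathcal X$ of $\mu$ is compact, and $\Sigma$ is nonsingular.

(F.2) For $t$ in a neighborhood of $T$ and $x\in\mathcal X$, the $t$-quantile of $Y$ given $X=x$ is $x\cdot\beta(t)$, where $\beta$ is of class $C^2$ and $x\cdot\dot\beta(t)>0$.

(F.3) $\mathbb P(X\cdot b=0)=0$ for every $b\ne0$.

The regression quantile $\widehat\beta_n(t)$ is the lexicographically smallest minimizer of

$$b\mapsto\sum_{i=1}^n\big\{(X_i\cdot b-Y_i)_+-tX_i\cdot b\big\}.\tag{1.1}$$

We set it to $0$ if $X_1,\dots,X_n$ do not span $\mathbb R^d$. Put $J(t):=\mathbb E[XX^\top/X\cdot\dot\beta(t)]$ and

$$u_n(t):=\widehat\beta_n(t)-\beta(t),\qquad b_n(t):=\sqrt n\,\Sigma^{-1/2}J(t)u_n(t).$$

For $p=0$, $b_n$ is the normed quantile process. For $|s|\le1$ let $\vartheta_n(h,t;s):=b_n(t+hs)-b_n(t)$, and set

$$\mathcal F_n(h):=\Big\{\frac{\vartheta_n(h,t;\cdot)}{\sqrt{2h\log(1/h)}}:\ t\in T\Big\}.$$

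The bandwidth ranges over $[h_n',h_n'']$, where $0<h_n'\le h_n''<1$ are non-random and

(H.1) $\log(1/h_n'')/\log\log n\to\infty$;

(H.2) $nh_n'/\log n\to\infty$.

Let $\mathbb S$ be the set of absolutely continuous $g:[-1,1]\to\mathbb R^d$ with $g(0)=0$ and $\int|\dot g|^2\le1$. Write $\|\cdot\|$ for the sup-norm and $e(\mathcal A,\mathcal B):=\sup_{f\in\mathcal A}\inf_{g\in\mathcal B}\|f-g\|$. Finally, set

$$\rho_n(h):=1+(p\wedge2)\frac{\log\big(1\vee\frac1{h\sqrt n}\big)}{\log(1/h)},\qquad \rho(\alpha):=1+(p\wedge2)\Big(1-\frac1{2\alpha}\Big)_+,\qquad\rho_*:=\rho(1).$$

Thus $\rho_*$ equals $1$, $3/2$ or $2$ according as $p=0$, $p=1$ or $p\ge2$.

**Theorem 1.1.** *Assume (F.1-2) and (H.1-2), and take suprema over $h\in[h_n',h_n'']$. Then, almost surely,*

$$\sup_he\big(\mathbb S,\mathcal F_n(h)\big)\to0\quad\text{and}\quad\sup_he\big(\mathcal F_n(h),\sqrt{\rho_n(h)}\,\mathbb S\big)\to0,\tag{1.2}$$

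*and, in probability,*

$$\sup_he\big(\mathcal F_n(h),\mathbb S\big)\to0.\tag{1.3}$$

*Assume also (F.3), and let $h_n\in[h_n',h_n'']$ be non-random with $\log(1/h_n)/\log n\to\alpha\in(0,1]$. Then, almost surely,*

$$\forall g\in\sqrt{\rho(\alpha)}\,\mathbb S,\qquad\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_n(h_n)}\|f-g\|=0.\tag{1.4}$$

**Remark 1.1.** *For $p=0$ we have $\rho_n\equiv1$, so the extra hypothesis of (18) can be dropped on compact intervals of levels. For $p\ge1$, (1.2) is the almost sure Strassen law when $h_n'\ge n^{-1/2}$, whereas (1.4) shows that this law is false when $\alpha>1/2$.*

We turn to the scale $\log n/n$. Set

$$\eta_n(t;s):=\frac n{\log n}\Big\{\widehat\beta_n\Big(t+\frac{s\log n}n\Big)-\widehat\beta_n(t)\Big\},\qquad\tau_{t,b}(x):=\frac{x\cdot b}{x\cdot\dot\beta(t)},$$

$$K_{t,b}(\theta):=\mathbb E\Big[|\tau_{t,b}(X)|\big(e^{\theta\cdot X\,\mathrm{sgn}(X\cdot b)}-1\big)\Big],\qquad I_t(s,b):=\sup_{\theta\in\mathbb R^d}\{s\,\theta\cdot m-K_{t,b}(\theta)\}.\tag{1.5}$$

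The function $I_t$ is positively homogeneous in $(s,b)$. In the space $T\times(0,\infty)\times\mathbb R^d$, consider the sets

$$\mathcal C_n:=\{(t,s,\eta_n(t;s))\},\qquad\mathcal C(\rho):=\{(t,s,b):I_t(s,b)\le\rho\}.$$

For sets $\mathcal A_n$, we write $\operatorname{Li}\mathcal A_n$ for the set of limits, and $\operatorname{Ls}\mathcal A_n$ for the set of cluster points, of sequences $y_n\in\mathcal A_n$. We say that $\mathcal A_n\to\mathcal A$ in probability if every subsequence has a further one along which both sets equal $\mathcal A$ almost surely.

**Theorem 1.2.** *Under (F.1-2-3), $\mathcal C_n\to\mathcal C(1)$ in probability. Almost surely,*

$$\operatorname{Li}\mathcal C_n=\mathcal C(1)\quad\text{and}\quad\operatorname{Ls}\mathcal C_n=\mathcal C(\rho_*).$$

For $p=0$ and $v=b/(s\dot\beta(t))>0$, we get $I_t(s,b)=s(v-1-\log v)$, the rate function of (5) and (13).

The proofs rest on two ideas. First, given a fitted hyperplane and the side on which each observation lies, the responses are independent. This property underlies the finite-sample density in (12), and goes back to the statistically equivalent blocks of Tukey (16). It makes the data near the fitted hyperplane as random as the data near a fixed one.

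Second, as $n$ doubles, the curve $\widehat\beta_n(\cdot)$ moves by about $n^{-1/2}$ in $p$ transversal directions, like a random walk. At resolution $h<n^{-1/2}$ it visits about $(h\sqrt n)^{-(p\wedge2)}$ positions, which explains $\rho_n(h)$. Deheuvels (4) used the motion of a sample quantile in a similar way, for increments at one fixed level.

Section 2 states limit laws for the residuals near the fitted hyperplane, from which both theorems follow. Section 3 gives the applications and Section 4 the proofs. The Appendix recalls three classical facts.

# 2. The Residual Process

Let $F(\cdot|x)$ be the conditional distribution function of $Y$, and set $U_i(u):=F(Y_i-X_i\cdot u\,|X_i)$. For $v$ near $T$,

$$U_i(u)\le v\iff Y_i\le X_i\cdot(\beta(v)+u).$$

By (F.1-2), the conditional density of $U_i(u)$ given $X_i$ is $1+O(|u|)$ near $T$, uniformly, as $u\to0$.

Let $\lambda$ be the product of $\mu$ and Lebesgue measure on $\mathcal X\times\mathbb R$. A *step function* is a finite sum

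$$\varphi(x,s)=\sum_jc_jw_j(x)\mathbb 1\{r_j<s\le r_j'\}$$

with bounded measurable $w_j$. In a *bounded family* of step functions, the $w_j$ are fixed and $c_j,r_j,r_j'$ range over a bounded set. Throughout, $\ell:=\log(1/h)$ and $a:=\sqrt{\ell/(nh)}$. Define

$$Z_n(t,u,h;\varphi):=\frac1{\sqrt{nh\ell}}\Big\{\sum_{i=1}^n\varphi\Big(X_i,\frac{U_i(u)-t}h\Big)-nh\int\varphi\,d\lambda\Big\},$$

and $\widehat Z_n(t,h;\varphi):=Z_n(t,u_n(t),h;\varphi)$. Further set

$$\Lambda_a(\varphi):=\int\frac{e^{a\varphi}-1-a\varphi}{a^2}d\lambda,\qquad z_a(\varphi,\psi):=\int\psi\,\frac{e^{a\varphi}-1}ad\lambda,$$

and $H_a(\varphi):=z_a(\varphi,\varphi)-\Lambda_a(\varphi)$. These quantities are extended to $a=0$ by continuity.

**Theorem 2.1.** *Assume (F.1-2) and (H.1). Fix $c>0$ and let $\mathcal H_n:=[c\log n/n,h_n'']$.*

*(i) For each bounded family $\Phi$ of step functions, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{h\in\mathcal H_n,\,t\in T,\,\varphi\in\Phi}\big\{\widehat Z_n(t,h;\varphi)-\Lambda_a(\varphi)-\rho_n(h)\big\}\le0.$$

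*With $1$ in place of $\rho_n(h)$, the positive part of the supremum tends to $0$ in probability.*

*(ii) Fix step functions $\varphi,\psi_1,\dots,\psi_k$, and non-random sets $\mathcal T_n\subset T$ which meet every subinterval of $T$ of length $(\log n)^2/n$. Put*

$$\Delta_n(h):=\inf_{t\in\mathcal T_n}\max_j\big|\widehat Z_n(t,h;\psi_j)-z_a(\varphi,\psi_j)\big|.$$

*For each $\varepsilon>0$, almost surely, $\Delta_n(h)\to0$ uniformly over the $h\in\mathcal H_n$ with $H_a(\varphi)\le1-\varepsilon$.*

*(iii) Assume also (F.3). Let $h_n\in\mathcal H_n$ be non-random, with $\log(1/h_n)/\log n\to\alpha>0$ and $a\to a_0$. If $H_{a_0}(\varphi)<\rho(\alpha)$, then $\liminf\Delta_n(h_n)=0$ almost surely.*

The choice $h=\log n/n$ leads to a functional Erdős–Rényi law. Let $M_n(t)$ be the measure giving mass $1/\log n$ to each of the points

$$\big(X_i,\ n\{U_i(u_n(t))-t\}/\log n\big),\qquad i\le n.$$

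We use the vague topology on measures. Set $\mathcal M_n:=\{(t,M_n(t)):t\in T\}$, and

$$\operatorname{Ent}f:=\int(f\log f-f+1)\,d\lambda,\qquad\mathcal M(\rho):=T\times\{f\lambda:f\ge0,\ \operatorname{Ent}f\le\rho\}.$$

Finally, let $\chi_{t,b}(x,y):=\mathbb 1\{y\le\tau_{t,b}(x)\}-\mathbb 1\{y\le0\}$.

**Theorem 2.2.** *Assume (F.1-2-3).*

*(i) $\mathcal M_n\to\mathcal M(1)$ in probability. Almost surely, $\operatorname{Li}\mathcal M_n=\mathcal M(1)$ and $\operatorname{Ls}\mathcal M_n=\mathcal M(\rho_*)$. The same holds if $t$ is restricted to $\mathcal T_n$ in $\mathcal M_n$.*

*(ii) Almost surely, whenever $(t_n,M_n(t_n))\to(t,f\lambda)$ and $s_n\to s\in\mathbb R$ along a subsequence, the vectors $\eta_n(t_n;s_n)$ are bounded, and each of their cluster points $b$ solves*

$$\int x\,\chi_{t,b}\,f\,d\lambda=sm.\tag{2.1}$$

*If $f>0$ almost everywhere, then (2.1) has a unique solution $b(s)$, and $\eta_n(t_n;\cdot)\to b(\cdot)$ locally uniformly along the subsequence.*

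# 3. Some Applications

## *3.1. Quantile Crossing*

Let $\mathcal X_0\subset\mathbb R^d$ be a nonempty compact set with $x\cdot\dot\beta(t)>0$ on $\mathcal X_0\times T$, for instance $\mathcal X$ or one of its points. With $x\in\mathcal X_0$ and $t\le t'$ in $T$, define the *width* and the *depth* of crossing by

$$W_n:=\sup\{t'-t:\ x\cdot\widehat\beta_n(t')<x\cdot\widehat\beta_n(t)\},\qquad D_n:=\sup x\cdot\big(\widehat\beta_n(t)-\widehat\beta_n(t')\big),$$

where $W_n=0$ if there is no crossing. Define $C\ge0$ by

$$\frac1C:=\inf_{t\in T,\ x\in\mathcal X_0}\ \ \inf_{b\ne0,\ x\cdot b=0}\ \sup\{\theta\cdot m:\ K_{t,b}(\theta)\le0\}.\tag{3.1}$$

**Theorem 3.1.** *Assume (F.1-2-3). Then $C<\infty$, and the following statements hold.*

*(i) $nW_n/\log n\to C$ in probability. Almost surely,*

$$\liminf_{n\to\infty}\frac{nW_n}{\log n}=C,\qquad\limsup_{n\to\infty}\frac{nW_n}{\log n}=\rho_*C.$$

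*(ii) For $c>0$, consider the event that $x\cdot\widehat\beta_n(\cdot)$ is nondecreasing on the grid $T\cap(c\log n/n)\mathbb Z$ for all $x\in\mathcal X_0$. If $c<C$, it almost surely fails for all large $n$. If $c>C$, its probability tends to $1$. Almost surely, it fails infinitely often if $c<\rho_*C$, and finitely often if $c>\rho_*C$.*

*(iii) Suppose that $\mathcal X$ is convex. Then $C>0$ as soon as some $x\in\mathcal X_0$ is not proportional to $m$. Moreover, (i) holds for $D_n$, with $C$ replaced by*

$$C':=\sup\{-x\cdot b:\ x\in\mathcal X_0,\ (t,s,b)\in\mathcal C(1)\}<\infty.$$

**Remark 3.1.** *Take one covariate $V$, uniform on $[-1,1]$, and errors independent of $V$ which satisfy (F.2). Two fitted lines are in the wrong order somewhere on $[-1,1]$ exactly when they are so at an endpoint. Hence (3.1) gives*

$$\frac1C=-\log\min_\theta\mathbb E\big[(1-V)e^{\theta V}\big]=-\log\min_{\theta>0}\Big(\frac{\sinh\theta}{\theta^2}-\frac{e^{-\theta}}\theta\Big).$$

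*Numerically $C\approx4.36$, whatever the error distribution, and the almost sure upper limit is about $6.54$.*

## *3.2. A Law of the Logarithm for Sparsity Estimators*

Fix $x\ne0$. Following (11), the sparsity $x\cdot\dot\beta(t)$ is estimated by

$$\widehat q_{n,h}(t):=x\cdot\{\widehat\beta_n(t+h)-\widehat\beta_n(t-h)\}/(2h).$$

Let $q_h(t)$ be the same quotient for $\beta$. Set $\sigma^2(t):=x^\top J(t)^{-1}\Sigma J(t)^{-1}x$ and

$$E_n(h):=\sqrt{\frac{nh}{\log(1/h)}}\ \sup_{t\in T}\frac{|\widehat q_{n,h}(t)-q_h(t)|}{\sigma(t)}.$$

**Theorem 3.2.** *Under (F.1-2) and (H.1-2), $\sup_{h\in[h_n',h_n'']}|E_n(h)-1|\to0$ in probability. The convergence is almost sure if $h_n'\ge n^{-1/2}$. Under the further assumptions of (1.4), almost surely,*

$$\liminf_{n\to\infty}E_n(h_n)=1,\qquad\limsup_{n\to\infty}E_n(h_n)=\sqrt{\rho(\alpha)}.$$

The first statement covers any data-driven bandwidth which falls in $[h_n',h_n'']$ with probability tending to one.

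# 4. Proofs

We work with $N\le n\le2N$ and $L:=\log N$. Bandwidths belong to $\mathcal H_n$, so that $a\lesssim1$, $nh\ell\gtrsim L^2$, and $h$ is smaller than every negative power of $L$. Levels lie within $o(1)$ of $T$.

A statement holds *with overwhelming probability* [w.o.p.] if, for every $A>0$, it holds with probability at least $1-N^{-A}$ for large $N$. The implied constants may depend on $A$. Polynomially many statements which hold uniformly w.o.p. may be combined. The *hyperplane $b$* is the set $\{(x,y):y=x\cdot b\}$.

## *4.1. Preliminary Estimates*

Let $\mathcal S$ be the VC class of intersections of a fixed number of half-spaces in $\mathbb R^{d+1}$. Let $|w|\le1$ be a non-random function. For $S\in\mathcal S$ and an interval of $r$ indices in $[1,2N]$, put $v:=r\,\mathbb P((X,Y)\in S)$. The *deviation* of $S$ is the modulus of the centered sum of $w(X_i)\mathbb 1_S(X_i,Y_i)$ over these indices.

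**Lemma 4.1.** *Let $\varepsilon_N\to0$. W.o.p., all deviations are $O(\sqrt{vL}+L)$. Those with $v\le\varepsilon_Nnh\ell/L$ are uniformly $o(\sqrt{nh\ell})$.*

**Proof.** For the first claim, round $w$ to a multiple of $1/N$, and apply Fact 5.1 to the intersections of $\mathcal S$ with each level set of $w$.

For the second, we may assume $\varepsilon_N\ge1/L$. It follows from the first claim when $nh\ell\ge L^2/\varepsilon$, where $\varepsilon:=\sqrt{\varepsilon_N}$. Otherwise $v\le\varepsilon L$, and it suffices to show that $S$ contains $o(L)$ of the $r$ observations.

View these observations as a random subset of a sample of size $r\lceil1/\varepsilon\rceil$. By Fact 5.1, each such $S$ contains $O(L)$ points of the large sample. A given trace contains $j$ points of the subset with probability at most $2^{O(L)}\varepsilon^j$, and there are polynomially many traces. Take $j=\lceil L/\sqrt{\log(1/\varepsilon)}\rceil$. □

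Suppose that $|u|\lesssim\sqrt{L/N}$. The density estimate of Section 2 shows that $Z_n(t,u,h;\varphi)$ differs from its exactly centered version by $O(\sqrt{hL/\ell})=o(1)$. Lemma 4.1 therefore gives, w.o.p. and uniformly over a bounded family, the bound $|Z_n|\lesssim\sqrt L$ and the following continuity property.

(C) *$Z_n$ changes by $o(1)$ if the hyperplanes $\beta(t+hr_j)+u$ and $\beta(t+hr_j')+u$ move by $O(h/L^2)$, if $h$ and $n$ are multiplied by $1+O(L^{-2})$, and if the $c_j,r_j,r_j'$ move by $O(L^{-2})$.*

Next, set

$$G_n(t,u):=\sum_{i\le n}X_i\big(\mathbb 1\{U_i(u)\le t\}-t\big).$$

This is a subgradient of (1.1) at $\beta(t)+u$. Its mean $n\Gamma(t,u)$ satisfies

$$\Gamma(t,0)=0,\qquad\partial_u\Gamma=J(t)+O(|u|),\qquad\partial_t\Gamma=O(|u|).\tag{4.1}$$

**Lemma 4.2.** *W.o.p., for all $t,t'$ and all $n,n'\in[N,2N]$, we have $|u_n(t)|\lesssim\sqrt{L/N}$, $G_n(t,u_n(t))=O(1)$, and*

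$$N|u_n(t)-u_{n'}(t')|\lesssim\sqrt{L\big(N|t-t'|+|n-n'|\big)}+L.\tag{4.2}$$

**Proof.** By (4.1) and Lemma 4.1, $u\cdot G_n(t,u)>0$ when $|u|$ is a large multiple of $\sqrt{L/N}$. Convexity gives the first bound. Almost surely, no hyperplane in this range contains more than $d$ observations. Since $0$ is a subgradient at the minimizer, the second bound follows.

Put $y:=N|u_n(t)-u_{n'}(t')|$ and $r:=N|t-t'|+|n-n'|$, and subtract the two relations $G=O(1)$. By (4.1), the difference of the means has norm at least $c_1y-O(r\sqrt{L/N})$, for some $c_1>0$. By Lemma 4.1, the centered difference is $O(\sqrt{L(r+y)}+L)$. Hence $y\lesssim\sqrt{Lr}+L$. □

## *4.2. The Sample Seen from a Fitted Hyperplane*

Let $\mathcal P$ be a finite list of hyperplanes. It consists of fits $\widehat\beta_{n_j}(t_j)$, for non-random pairs $(t_j,n_j)$, and of non-random functions of these fits, constants being allowed. Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_{2N}$, by $\mathcal P$, and by the signs of $Y_i-X_i\cdot b$ for $i\le2N$ and $b\in\mathcal P$. These signs confine $Y_i$ to a *cell*, which is an open interval or a point.

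**Lemma 4.3.** *Given $\mathcal G$, the variables $Y_1,\dots,Y_{2N}$ are independent, and $Y_i$ has the law $F(\cdot|X_i)$ conditioned on its cell.*

**Proof.** Condition on the covariates. The germ of (1.1) at $b$, up to an additive constant, depends only on the signs of the residuals at $b$. By convexity, so does the property of being the lexicographically smallest minimizer. At such a minimizer, the $X_i$ with zero residual span $\mathbb R^d$, since otherwise (1.1) would be constant on a segment centered at $b$.

Now fix a pattern of signs for the fits, and condition on those $Y_i$ to which it assigns a zero. They determine the only possible values of the fits. The event that the pattern occurs is then either empty or a product of intervals in the remaining responses. This proves the claim for the fits. The other members of $\mathcal P$ are now known, and only subdivide the intervals. □

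Take a non-random $g$ with $hL^2\le g=o(1)$. The *frame* of $(t,n)$ consists of the three hyperplanes $\beta(t)+u_n(t)$ and $\beta(t\pm g)+u_n(t)$. They bound a lower and an upper *slab*. Suppose that $\mathcal P$ contains this frame.

Let $B$ be empty, or a $\mathcal G$-measurable band $\{x:|x\cdot b|\le r\}$. We call the frame *clear off $B$* if no other member of $\mathcal P$ enters its slabs above $\mathcal X\setminus B$. Write $\varphi^B:=\varphi\mathbb 1\{x\notin B\}$. We consider two kinds of base points $(t_0,u)$:

* $(t_0,u)=(t,u_n(t))$;
* $t+g/3\le t_0\le t+2g/3$ and $u=u_n(t)+v$, where $t_0$ and $v$ are non-random and $|v|\lesssim g/L$.

With $\psi_0:=\varphi$, let $A(t,n)$ be the event that $|u_n(t)|\le L/\sqrt N$ and

$$\big|\widehat Z_n(t,h;\psi_j)-z_a(\varphi,\psi_j)\big|\le\ell^{-1/3}\quad\text{for }0\le j\le k.$$

**Lemma 4.4.** *W.o.p., if the frame is clear off $B$, then for either kind of base point,*

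$$\mathbb E\big[e^{\ell Z_n(t_0,u,h;\varphi^B)}\,\big|\,\mathcal G\big]=e^{\ell\Lambda_a(\varphi^B)+O(1)}.\tag{4.3}$$

*If moreover $B=\emptyset$, then*

$$\mathbb P\big(A(t,n)\,|\,\mathcal G\big)=h^{H_a(\varphi)+o(1)}.\tag{4.4}$$

**Proof.** Put $\xi_i:=(U_i(u)-t_0)/h$, and let $\psi$ be a step function. Only observations between the outer hyperplanes of the frame contribute to $\sum\psi^B(X_i,\xi_i)$. At most $d$ of them lie on the middle hyperplane.

For an observation inside a slab, with $X_i\notin B$, Lemma 4.3 and the density estimate give

$$\mathbb E[\psi(X_i,\xi_i)|\mathcal G]=\frac hg\Big\{\int\psi(X_i,s)\,ds+O\big(\|\psi\|\sqrt{L/N}\big)\Big\}.$$

For the first kind of base point, the integral is over the half-line which corresponds to the slab. For the second kind, it is over $\mathbb R$, and only the upper slab contributes.

By Lemma 4.1, the sum of a non-random function $w(X_i)$ over the observations of one slab with $X_i\notin B$ is $ng\int_{B^c}w\,d\mu+O(\|w\|\sqrt{ngL})$. Since $g\ge hL^2$, it follows that

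$$\sum_i\mathbb E[\psi^B(X_i,\xi_i)|\mathcal G]=nh\int\psi^Bd\lambda+O\big(\|\psi\|\sqrt{nh/L}\big).\tag{4.5}$$

Apply this to $\psi=e^{a\varphi}-1$, for which the error is $O(1)$, and call the summands $p_i$. Apart from at most $d$ bounded terms, $O(ng)$ of them are nonzero, and these are $O(ah/g)$. Thus $\sum\log(1+p_i)=\sum p_i+O(1)$. Conditional independence now gives (4.3), because $\ell/\sqrt{nh\ell}=a$ and $nha^2=\ell$.

For (4.4), tilt the conditional law by $\exp(\ell\widehat Z_n(t,h;\varphi))$. The responses remain independent. By (4.5) applied to $\psi_je^{a\varphi}$, the variable $\widehat Z_n(t,h;\psi_j)$ has tilted mean $z_a(\varphi,\psi_j)+O(\ell^{-1/2})$. Its tilted variance is $O(1/\ell)$. Hence $A(t,n)$ has tilted probability tending to $1$. On this event, by (4.3), the density of the tilt is $\exp\{\ell(H_a(\varphi)+o(1))\}$. □

## *4.3. Proof of Theorem 2.1*

**Part (i).** By (C), it suffices to treat $L^{O(1)}$ pairs $(h,\varphi)$. Fix one, and put $R:=1\vee(h\sqrt N)^{-1}$. We cover the pairs $(t,n)$ in two ways.

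*First covering.* Since $m\cdot\dot\beta>0$, we may write $\widehat\beta_n(t)=\beta(t_0)+u$, with $m\cdot u=0$ and $|t-t_0|+|u|\lesssim\sqrt{L/N}$. Replacing $(t,u_n(t))$ by $(t_0,u)$ moves the hyperplanes in (C) by $O(h\sqrt{L/N})$.

Take nets of mesh $h/L^2$ for $t_0$ and for $u\in m^\perp$, and of mesh $N/L^2$ for $n$. Together they have at most $h^{-1}R^pL^{O(1)}$ points, all non-random. At each point, independence and the density estimate give $\mathbb Ee^{\ell Z_n}\le e^{\ell\Lambda_a(\varphi)+O(1)}$.

*Second covering.* Let $g=hL^2$. Take a net of sample sizes $n$ of mesh $(Nh)^2\wedge(N/L^2)$, and a net of levels $t$ of mesh $g/6$. Every pair $(t',n')$ has a net point $(t,n)$, with $n$ adjacent to $n'$, such that $t'\in[t+g/3,t+2g/3]$. By (4.2), $|u_{n'}(t')-u_n(t)|\lesssim g/L$.

By (C), $\widehat Z_{n'}(t',h;\varphi)$ is then within $o(1)$ of the value of $Z_n$ at one of $L^{O(1)}$ base points of the second kind. This makes at most $h^{-1}R^2L^{O(1)}$ points in all. To each of them (4.3) applies, with $\mathcal P$ a single frame and $B=\emptyset$.

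Choose the smaller covering. It has at most $h^{-\rho_N(h)}L^{O(1)}$ points. By Markov's inequality, the probability that $Z_n-\Lambda_a(\varphi)$ exceeds $\rho_N(h)+\varepsilon$ at one of them is at most $h^\varepsilon L^{O(1)}+N^{-A}$. By (H.1), the total over the pairs $(h,\varphi)$ is $O(L^{-2})$, which is summable along $N=2^j$. As $\rho_n(h)-\rho_N(h)=o(1)$, the almost sure bound follows.

For a single $n$, the second covering has at most $h^{-1}L^{O(1)}$ points. This gives the bound in probability.

**Part (ii).** Take $N=n$. By (C), it suffices to treat $L^{O(1)}$ values of $h$, each with $H_a(\varphi)\le1-\varepsilon/2$. Let $g=hL^2$, and select levels in $\mathcal T_n$ with consecutive gaps between $3g$ and $4g$. Their number is of order $1/g$. Let $\mathcal P$ be the union of their frames.

By (4.2), w.o.p. all the slabs are disjoint. The events $A(t,n)$ are then conditionally independent, by Lemma 4.3. By (4.4), the conditional probability that none of them occurs is at most $\exp(-h^{-\varepsilon/3}/L^2)$. By (H.1), this is smaller than every negative power of $n$. The Borel–Cantelli lemma concludes.

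**Part (iii).** In view of (ii), we may assume that $p\ge1$ and $\alpha>1/2$. Put $H:=H_{a_0}(\varphi)$, and choose $0<\delta<1/4$ with $4\delta<\alpha(\rho(\alpha)-H)$. We use the bandwidth $h_n$ in $A(t,n)$, and set

$$g:=L^2\max_{N\le n\le2N}h_n=N^{-\alpha+o(1)},\qquad R:=(g\sqrt N)^{-1},\qquad\pi:=N^{-\alpha H}.$$

Split $T$ into $\lfloor N^\delta\rfloor$ equal blocks. Let $\mathcal G_0$ be generated by the covariates and by the signs of the residuals from the true hyperplanes $\beta(v)$, where $v$ runs over the endpoints of the blocks. We include these hyperplanes in every list $\mathcal P$ below.

For the $k$-th block, we form a set $\mathcal I_k$ of pairs $(t,n)$. Here $n$ runs through $[N,2N]$ in steps of $\lceil(Ng)^2\rceil$, and $t\in\mathcal T_n$ runs through the middle third of the block, with gaps between $g$ and $2g$. Put

$$S_k:=\sum_{(t,n)\in\mathcal I_k}\mathbb 1_{A(t,n)},\qquad m_k:=\pi|\mathcal I_k|.$$

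The choice of $\delta$ gives, for large $N$,

$$m_k/R^{(2-p)_+}=N^{\alpha(\rho(\alpha)-H)-\delta+o(1)}\ge N^{3\delta}.\tag{4.6}$$

For a hyperplane within $L/\sqrt N$ of $\beta(t)$, the residual signs of the observations outside the block are $\mathcal G_0$-measurable. By the first paragraph of the proof of Lemma 4.3, $S_k$ is therefore a function of $\mathcal G_0$ and of the responses in its own block. Hence the $S_k$ are independent given $\mathcal G_0$.

By Markov's inequality, an event which holds w.o.p. also has, w.o.p., conditional probability at least $1-N^{-A}$ given $\mathcal G_0$. Thus (4.4) yields, w.o.p.,

$$\mathbb E(S_k|\mathcal G_0)\ge m_kN^{-o(1)}.\tag{4.7}$$

To bound the second moment, put $b=\widehat\beta_n(t)$ and $b'=\widehat\beta_{n'}(t')$. Call $(t,n)$ and $(t',n')$ *near* if $|b-b'|\le gL$, and *far* otherwise.

*Far pairs.* Put both frames in $\mathcal P$. They are clear off $B:=\{x:|x\cdot(b-b')|\le c_2g\}$, for a large constant $c_2$, and their slabs are disjoint above $\mathcal X\setminus B$. By (F.3) and the compactness of the sphere,

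$$\mu(B)\le\sup_{|v|=1}\mathbb P\big(|X\cdot v|\le c_2/L\big)\to0.$$

Since $\ell\asymp L$, Lemma 4.1 shows that, w.o.p., replacing $\varphi$ by $\varphi^B$ changes both values of $\widehat Z$ by $o(1)$. After this replacement they are conditionally independent. Also $\Lambda_a(\varphi^B)\le\Lambda_a(\varphi)$. By (4.3) and Markov's inequality, the conditional probability that both exceed $z_{a_0}(\varphi,\varphi)-o(1)$ is at most $\pi^2N^{o(1)}$. So far pairs contribute at most $m_k^2N^{o(1)}$ to $\mathbb E(S_k^2|\mathcal G_0)$, w.o.p.

*Near pairs.* Let $V_k$ count the near pairs in $\mathcal I_k^2$ such that $n\le n'$ and $A(t,n)$ occurs. Suppose that $n'$ comes $j$ steps after $n$. By Lemmas 4.1 and 4.2, w.o.p. nearness implies

$$|t-t'|\lesssim gL\sqrt{j+1},\qquad\Big|\sum_{i\le n'}X_i\big(\mathbb 1\{Y_i\le X_i\cdot b\}-t'\big)\Big|\lesssim NgL.$$

The first bound leaves $O(L\sqrt{j+1})$ values of $t'$. Condition on the first $n$ observations, which determine $b$ and $A(t,n)$. On $A(t,n)$, the summands with $i>n$ are iid and bounded, with covariance bounded below. By Fact 5.2, the second bound has conditional probability $O((L/\sqrt{j+1})^d)$. Since $\mathbb P(A(t,n))\le\pi N^{o(1)}$ by (4.4), we obtain

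$$\mathbb EV_k\le m_kN^{o(1)}\sum_{0\le j\le R^2}(j+1)^{-p/2}\le m_kR^{(2-p)_+}N^{o(1)}.$$

By (4.6) and Markov's inequality, with probability $1-O(N^{-\delta})$ we have $\mathbb E(V_k|\mathcal G_0)\le m_k^2$ for all $k$.

Near pairs contribute at most $2V_k$ to $S_k^2$. Together with (4.7) and the Cauchy–Schwarz inequality, these bounds show that, with probability $1-O(N^{-\delta})$,

$$\mathbb P(S_k>0\,|\,\mathcal G_0)\ge N^{-o(1)}\quad\text{for all }k.$$

There are $\lfloor N^\delta\rfloor$ conditionally independent blocks. So, with probability $1-O(N^{-\delta})$, some $A(t,n)$ with $n\in[N,2N]$ occurs. We conclude by the Borel–Cantelli lemma along $N=2^j$. □

## *4.4. Proof of Theorem 1.1*

Define the $\mathbb R^d$-valued function

$$\zeta(s):=\widehat Z_n\big(t,h;\ (x,y)\mapsto\Sigma^{-1/2}x\,(\mathbb 1\{y\le s\}-\mathbb 1\{y\le0\})\big).$$

We first prove an analogue of Lemma 4.1 of (18). W.o.p., uniformly in $h\in[h_n',h_n'']$, $t\in T$ and $|s|\le1$,

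$$\vartheta_n(h,t;s)/\sqrt{h\ell}=-\zeta(s)+o(1).\tag{4.8}$$

Put $t'=t+hs$, $u=u_n(t)$ and $u'=u_n(t')$. By the definitions,

$$G_n(t',u)-G_n(t,u)=\sqrt{nh\ell}\,\Sigma^{1/2}\zeta(s)+O(h\sqrt{nL}).$$

By (4.2), $n|u'-u|\lesssim\sqrt{nhL}$. This is $o(nh\ell/L)$: use (H.2) and $\ell\asymp L$ if $h\le n^{-1/2}$, and $nh\ge\sqrt n$ otherwise. Lemma 4.1 and (4.1) therefore give

$$G_n(t',u')-G_n(t',u)=nJ(t')(u'-u)+o(\sqrt{nh\ell}).$$

The two left-hand sides add up to $O(1)$. Since $\sqrt n\,(J(t')-J(t))u=O(h\sqrt L)$, we obtain (4.8).

By (H.2), $a\to0$ uniformly. For a piecewise constant $\theta:[-1,1]\to\mathbb R^d$, take $\varphi(x,s)=\theta(s)\cdot\Sigma^{-1/2}x$. Then

$$\widehat Z_n(t,h;\varphi)=\int\theta\cdot d\zeta,\qquad\Lambda_0(\varphi)=H_0(\varphi)=\tfrac12\int|\theta|^2.$$

Theorem 2.1(i) gives, almost surely and uniformly over bounded families,

$$\int\theta\cdot d\zeta-\tfrac12\int|\theta|^2\le\rho_n(h)+o(1).\tag{4.9}$$

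Fix $k$, and note that $\rho_n(h)\le2$. Taking $\theta$ constant of norm $2\sqrt k$ on $(s,s']$, and zero elsewhere, we get

$$|\zeta(s')-\zeta(s)|\le2/\sqrt k+o(1)\quad\text{whenever }|s'-s|\le1/k.\tag{4.10}$$

In particular, the linear interpolant $\zeta_k$ of $\zeta$ at the points $j/k$ has bounded slopes. Taking $\theta=\dot\zeta_k$ in (4.9) gives $\frac12\int|\dot\zeta_k|^2\le\rho_n(h)+o(1)$. As $k$ is arbitrary, (4.8) and (4.10) yield the second half of (1.2). The same argument, with $1$ in place of $\rho_n(h)$, yields (1.3).

Now let $g$ be polygonal, with $g(0)=0$ and $\int|\dot g|^2<1$. Take $\theta=-\sqrt2\,\dot g$, and let the $\psi_j$ be the functions which define the coordinates of the vectors $\zeta(j/k)$. Theorem 2.1(ii) provides, for every $h$, a level $t$ at which $\zeta(j/k)=-\sqrt2\,g(j/k)+o(1)$ for all $j$. With (4.8), (4.10) and the compactness of $\mathbb S$, this proves the first half of (1.2).

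For (1.4), apply Theorem 2.1(iii) in the same way to a countable dense set of polygonal $g$ with $\int|\dot g|^2<\rho(\alpha)$. □

## *4.5. Proofs of Theorems 2.2 and 1.2*

**Theorem 2.2(i).** Take $h=\log n/n$. Then $a\to1$, $\rho_n(h)\to\rho_*$, and

$$a\widehat Z_n(t,h;\varphi)=\int\varphi\,dM_n(t)-\int\varphi\,d\lambda.$$

Theorem 2.1(i) states that, almost surely,

$$\sup_{t\in T}\Big\{\int\varphi\,dM_n(t)-\int(e^\varphi-1)\,d\lambda\Big\}\le\rho_*+o(1).$$

In particular, the $M_n(t)$ are locally bounded, hence relatively compact. A countable set of step functions approximates every continuous compactly supported function uniformly, with supports in a common compact set. Fact 5.3 thus gives $\operatorname{Ls}\mathcal M_n\subset\mathcal M(\rho_*)$. Likewise, by a diagonal argument, every subsequence has a further one along which $\operatorname{Ls}\mathcal M_n\subset\mathcal M(1)$ almost surely.

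Conversely, let $\operatorname{Ent}f\le\rho$. Replace $f$ by $1$ for $|y|>k$, truncate it to $[1/k,k]$, average it in $y$ over short intervals, and mix it with a small proportion of the constant $1$. None of these operations increases the entropy. Hence $f\lambda$ is a vague limit of measures $e^\varphi\lambda$, where $\varphi$ is a step function and $H_1(\varphi)=\operatorname{Ent}e^\varphi<\rho$.

Apply parts (ii) and (iii) of Theorem 2.1 to a countable dense set of such measures, and to all subintervals of $T$ with rational endpoints. Since $\operatorname{Li}\mathcal M_n$ and $\operatorname{Ls}\mathcal M_n$ are closed, they contain $\mathcal M(1)$ and $\mathcal M(\rho_*)$ respectively, even when $t$ is restricted to $\mathcal T_n$. Together with the inclusions above, this proves all the claims.

**Theorem 2.2(ii).** Boundedness follows from (4.2). Suppose that $\eta_n(t_n;s_n)\to b$. By Lemma 4.2,

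$$\frac1{\log n}\sum_{i\le n}X_i\Big(\mathbb 1\{Y_i\le X_i\cdot\widehat\beta_n(t_n+hs_n)\}-\mathbb 1\{Y_i\le X_i\cdot\widehat\beta_n(t_n)\}\Big)\to sm.$$

In the coordinates of $M_n(t_n)$, the first indicator is $\mathbb 1\{y\le\tau_{t,b}(x)+o(1)\}$, uniformly in $x$, and the second is $\mathbb 1\{y\le0\}$. The limiting boundaries are $\lambda$-null, so (2.1) holds.

If $b$ and $b'$ both solve (2.1), then

$$\int|x\cdot(b-b')|\,|\chi_{t,b}-\chi_{t,b'}|\,f\,d\lambda=0.$$

When $f>0$, this forces $b=b'$. Convergence for every choice of $s_n\to s$ gives local uniformity. □

**Theorem 1.2.** Note that $K_{t,b}(\theta)=\int(e^{\theta\cdot x\chi_{t,b}}-1)\,d\lambda$. The inequality $\varphi f\le(f\log f-f+1)+(e^\varphi-1)$ shows that

$$\text{(2.1) implies }I_t(s,b)\le\operatorname{Ent}f.\tag{4.11}$$

With Theorem 2.2 and the relative compactness of the $M_n(t)$, this gives all the required inclusions in $\mathcal C(\rho_*)$ and $\mathcal C(1)$.

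Conversely, let $s>0$ and $I_t(s,b)<\infty$, so that $b\ne0$. The concave function of $\theta$ in (1.5) tends to $-\infty$ at infinity, unless there is a direction $v\ne0$ with

$$v\cdot m\ge0\quad\text{and}\quad v\cdot X\,\mathrm{sgn}(X\cdot b)\le0\ \text{ a.s.}\tag{4.12}$$

By (F.3), the last inequality would be almost surely strict. Taking $\theta=\theta_0+rv$ with $r\to\infty$ would then give $I_t(s,b)\ge s\,\theta_0\cdot m$ for every $\theta_0$, which is impossible.

So the function is coercive, and has a maximizer $\theta$. By concavity, the maximizers stay bounded under small changes of $(t,s,b)$. Hence $I$ is finite and continuous near $(t,s,b)$.

The first-order condition at $\theta$ says that $f:=\exp(\theta\cdot x\chi_{t,b})$ satisfies (2.1). This function is positive, and $\operatorname{Ent}f=I_t(s,b)$. Theorem 2.2 now gives the reverse inclusions. It also shows that $(t,s,b)$ can be approached with $s_n=s$ and $t_n\in\mathcal T_n$. □

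## *4.6. Proofs of Theorems 3.1 and 3.2*

**Theorem 3.1.** Put

$$C_0:=\sup\{1/I_t(1,b):\ t\in T,\ x\cdot b\le0\text{ for some }x\in\mathcal X_0\}.$$

By (4.2), almost surely for large $n$, we have $x\cdot\eta_n(t;s)\ge c_3s-O(\sqrt s+1)$ with $c_3>0$, whenever $s\ge0$ and both levels lie in $T$. So $s$ and $\eta_n(t;s)$ are bounded over all crossings.

A cluster point $(t,s,b)$ of crossings has $x\cdot b\le0$ for some $x\in\mathcal X_0$. If it lies in $\mathcal C(\rho)$, homogeneity gives $s\le\rho C_0$. Conversely, let $0<s<\rho C_0$. By the continuity of $I$, there are $t$ interior to $T$, $x\in\mathcal X_0$ and $b$ with $x\cdot b<0$ and $I_t(s,b)<\rho$. Theorem 1.2 therefore gives (i) with the constant $C_0$, which must then be finite. Statement (ii) follows from (i) and from the last sentence of Section 4.5, with $\mathcal T_n$ the grid and $s=c$.

We now show that $C_0=C$. Let $x\cdot b\le0$ and $I_t(1,b)<\infty$, and let $f$ be the density constructed in Section 4.5 for $s=1$. For $0\le r\le1$, put $f_r:=(1-r)f+r$. These densities are bounded above and away from zero. The left-hand side of (2.1) is thus continuous and strongly monotone in $b$. So (2.1), with $f_r$ and $s=1$, has a unique solution $b_r$, which is continuous in $r$.

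As $b_0=b$ and $b_1=\dot\beta(t)$, there is an $r$ with $x\cdot b_r=0$. By (4.11) and convexity,

$$I_t(1,b_r)\le\operatorname{Ent}f_r\le I_t(1,b),$$

and in particular $b_r\ne0$. We may therefore require $x\cdot b=0$ and $b\ne0$ in the definition of $C_0$. Finally $K_{t,b}(-b)<0$, so Lagrange duality gives

$$\inf_{r>0}I_t(1,rb)=\sup\{\theta\cdot m:K_{t,b}(\theta)\le0\}.$$

This proves that $C_0=C$.

For (iii), we claim that $I_t(s,b)<\infty$ whenever $s>0$ and $m\cdot b>0$. It suffices to exclude (4.12). If $x\cdot b$ changes sign on the convex set $\mathcal X$, the second condition in (4.12) forces $v$ to be a negative multiple of $b$. If it does not, that condition forces $v\cdot X<0$ almost surely. In both cases $v\cdot m<0$, which proves the claim. When $x$ is not proportional to $m$, some $b$ has $x\cdot b<0<m\cdot b$, whence $C>0$.

The assertion on $D_n$ is proved like that on $W_n$, except that cluster points with $s=0$ must be considered. Such a point satisfies $I_t(0,b)\le\rho$ by (4.11), with $\rho=1$ or $\rho=\rho_*$ as appropriate. It also satisfies $m\cdot b\ge0$, because comparing (1.1) at two levels shows that $\sum_iX_i\cdot\widehat\beta_n(t)$ is nondecreasing in $t$.

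Now $I_t(0,b)=\mathbb E|\tau_{t,b}(X)|$ is continuous in $b$, so we may perturb $b$ to have $m\cdot b>0$. The function $s\mapsto I_t(s,b)$ is then finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. By homogeneity, our cluster point lies in the closure of $\mathcal C(\rho)$. It thus satisfies $-x\cdot b\le\rho C'$. □

**Theorem 3.2.** By Lemma 4.2, almost surely,

$$\sqrt n\,\{u_n(t+h)-u_n(t-h)\}=J(t)^{-1}\Sigma^{1/2}\{\vartheta_n(h,t;1)-\vartheta_n(h,t;-1)\}+O(h\sqrt L).$$

Moreover,

$$\sup_{g\in\mathbb S}\big|x^\top J(t)^{-1}\Sigma^{1/2}\{g(1)-g(-1)\}\big|=\sqrt2\,\sigma(t).$$

The upper bounds follow from Theorem 1.1. The lower bounds follow from the same theorem on short subintervals of $T$, where $J(t)$ is nearly constant. The lower limit equals $1$ because convergence in probability gives almost sure convergence along a subsequence. □

# 5. Appendix

## *5.1. Useful facts*

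The first fact is the Vapnik–Červonenkis inequality for relative deviations (see Theorem 5.1 in Boucheron, Bousquet and Lugosi (2)), combined with Sauer's lemma.

**Fact 5.1.** *Let $P_r$ be the empirical measure of $r$ iid observations with law $P$, and let $\mathcal S$ be a suitably measurable class of sets of VC dimension $V$. For $y>0$, put $\gamma:=(V\log(2r+1)+y)/r$. There is an absolute constant $c_0$ such that, with probability at least $1-8e^{-y}$,*

$$|P_r(S)-P(S)|\le c_0\big(\sqrt{\gamma P(S)}+\gamma\big)\quad\text{for all }S\in\mathcal S.$$

The second is the concentration inequality of Esseen (9).

**Fact 5.2.** *For a random vector $S$ in $\mathbb R^d$ and $r>0$,*

$$\sup_z\mathbb P(|S-z|\le r)\le c_d\,r^d\int_{|v|\le1/r}\big|\mathbb Ee^{iv\cdot S}\big|\,dv.$$

*In particular, let $S$ be a sum of $k$ iid vectors of norm at most $K$, whose covariance has eigenvalues at least $1/K$. Then, for $r\ge1$, the left-hand side is at most $c_{d,K}(r/\sqrt k)^d$.*

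The third is the variational formula for entropy.

**Fact 5.3.** *For a Radon measure $\nu$ on $\mathcal X\times\mathbb R$, the supremum of $\int\varphi\,d\nu-\int(e^\varphi-1)\,d\lambda$ over continuous compactly supported $\varphi$ equals $\operatorname{Ent}f$ if $\nu=f\lambda$. It is infinite if $\nu$ is not absolutely continuous with respect to $\lambda$.*

Indeed, Lusin's theorem allows bounded measurable $\varphi$ with compact support. One then takes truncations of $\log f$, or large multiples of the indicator of a $\lambda$-null set.
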